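# Comparing automata for path-complete positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-complete positivity attaches a cone to each state of an automaton, and leaves the automaton to be chosen. We determine when an automaton $H$ can be replaced, for linear systems of all dimensions, by an automaton $G$ whose language is contained in that of $H$. Strict positivity always transfers from $H$ to $G$ if and only if a linear condition over the two-element field holds. The contraction ratio also transfers, with a loss that depends only on the automata, if and only if a second linear condition, over the reals, holds as well. Both conditions can be tested in polynomial time. In particular, De Bruijn automata certify only systems with a common contracting cone. Yet, with at least two modes, one more letter of memory can lower the optimal ratio from nearly one to zero.

## 1. Introduction

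A linear map that sends a cone into its interior contracts the rays of that cone. This explains why the trajectories of a positive system align, and it bounds the speed at which they do so. Forni et al. (2017) carried the mechanism over to switching systems by using several cones, indexed by the states of an automaton that reads the switching signal. Their model was the path-complete Lyapunov functions of Ahmadi et al. (2014).

A language is read by infinitely many automata, so every such certificate begins with a choice. For Lyapunov functions, the effect of this choice has been studied at length. For cones, converse theorems provide *some* automaton or multicone whenever the system has a dominated splitting (Bochi and Gourmelon, 2009; Berger and Jungers, 2021). They do not say whether a prescribed automaton will do. We therefore ask a question that seems not to have been considered: *when is one automaton as good as another for proving positivity?*

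We answer it for any two automata $H$ and $G$, deterministic or not, such that $H$ reads every word read by $G$. The systems range over all dimensions. We attach to each automaton two finite-dimensional vector spaces, its *signings* and its *weightings*, and prove the following.

- Every system that is strictly positive on $H$ is strictly positive on $G$ if and only if every signing of $H$ extends to the disjoint union $H\sqcup G$ (Theorem 8).
- If all signings and all weightings extend, then the optimal projective diameters satisfy $D_G\le C\max\{D_H,D_H^{1/C}\}$, with $C$ depending only on the automata. Otherwise, even $D_H=0$ gives no bound on $D_G$ (Theorem 10).

Section 2 recalls the facts needed about the Hilbert metric. Section 3 sets up the comparison problem. Section 4 passes from cones to dominant directions and back. Section 5 proves the two criteria, gives a polynomial-time test, and applies the results to automata with memory.

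## 2. Contraction versus cross-ratios

All cones $K\subset\mathbb R^n$ are closed, convex and pointed, with nonempty interior. The dual cone $K^*$ consists of the row vectors that are nonnegative on $K$. We write $|\cdot|$ for the Euclidean norm, and $z\sim z'$ when $z$ is a positive multiple of $z'$.

The *cross-ratio* of two rows and two columns is
$$[w,w';v,v']=\frac{(wv)(w'v')}{(wv')(w'v)}.$$
It does not change when an argument is multiplied by a nonzero real number. For $v,v'\in\operatorname{int}K$ and $z\in\mathbb R^n$, the Hilbert metric and the oscillation are
$$d_K(v,v')=\max\log[w,w';v,v'],\qquad \operatorname{osc}_K(z|v)=\max\Big(\frac{wz}{wv}-\frac{w'z}{w'v}\Big),$$
where $w,w'$ range over $K^*\setminus\{0\}$.

**Theorem 1** (Birkhoff and Hopf; see Bushell, 1973; Eveson and Nussbaum, 1995). *Suppose that a matrix $B$ maps $K\setminus\{0\}$ onto a subset of $\operatorname{int}K'$ of $d_{K'}$-diameter at most $D$. Put $\gamma=\tanh(D/4)$. Then, for $v,v'\in\operatorname{int}K$ and $z\in\mathbb R^n$,*
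$$d_{K'}(Bv,Bv')\le\gamma\,d_K(v,v'),\qquad \operatorname{osc}_{K'}(Bz|Bv)\le\gamma\operatorname{osc}_K(z|v).$$

The oscillation controls Euclidean distances. If $\mu=\min wz/wv$, then both $\zeta=z-\mu v$ and $\operatorname{osc}_K(z|v)\,v-\zeta$ belong to $K$. Applying a fixed row of $\operatorname{int}K^*$ gives a constant $c_K$ such that
$$\operatorname{dist}(z,\mathbb Rv)\le c_K\operatorname{osc}_K(z|v)\,|v|.\tag{1}$$

## 3. Automata and their comparison

### 3.1 Certificates of positivity

Fix a finite alphabet $\Sigma$. A *system* is a family $A=(A_\sigma)_{\sigma\in\Sigma}$ of real $n\times n$ matrices, where $n$ is arbitrary. For a word $u=\sigma_1\dots\sigma_m$ we put $A_u=A_{\sigma_m}\cdots A_{\sigma_1}$.

An *automaton* $H$ has a finite nonempty set $Q_H$ of states and a set of labeled transitions $p\xrightarrow{\sigma}q$. We always assume that every state has an incoming and an outgoing transition. The language $L(H)$ is the set of labels of finite paths. For a path $\pi$ with label $u$, we write $A_\pi=A_u$, and $|\pi|$ for its length.

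**Definition 1** (Forni et al., 2017). A *certificate* for $A$ on $H$ is a family of cones $(K_q)_{q\in Q_H}$ such that
$$A_\sigma(K_p\setminus\{0\})\subseteq\operatorname{int}K_q\quad\text{for every transition }p\xrightarrow{\sigma}q.$$
The system is *strictly positive on $H$* if it has such a certificate.

The *diameter* of a certificate is the largest $d_{K_q}$-diameter of these images. It is finite by compactness. Let $D_H(A)$ be the infimum of the diameters of all certificates on $H$. The *optimal ratio* is
$$\gamma_H(A)=\tanh\big(D_H(A)/4\big).$$
If there is no certificate, we set $D_H(A)=\infty$ and $\gamma_H(A)=1$.

Consider a certificate of diameter at most $D$, where $D>0$, and put $\gamma=\tanh(D/4)$. Let $\pi$ be a nonempty path from $p$ to $q$. By Theorem 1,
$$\big|\log[w,w';A_\pi z,A_\pi z']\big|\le D\gamma^{|\pi|-1}\tag{2}$$
for nonzero $z,z'\in\pm K_p$ and $w,w'\in\pm K_q^*$.

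Let $Z_p$ be the set of unit vectors lying in some $A_\sigma K_o$ with $o\xrightarrow{\sigma}p$. It is a compact subset of $\operatorname{int}K_p$. Theorem 1 and (1) thus give a constant $c$ such that, for every path $\pi$ from $p$,
$$\operatorname{dist}(A_\pi z,\mathbb RA_\pi v)\le c\,\gamma^{|\pi|}\,|A_\pi v|\,|z|\qquad(v\in Z_p,\ z\in\mathbb R^n).\tag{3}$$

### 3.2 Comparison for Lyapunov functions

An automaton $H$ *simulates* $G$ if some map $Q_G\to Q_H$ preserves labeled transitions. Philippe and Jungers (2019) proved that Lyapunov certificates transfer from $H$ to $G$, for every template of functions, exactly when $H$ simulates $G$. Closure properties of the template allow further transfers, which are described by lifts of the automaton (Debauche et al., 2022; Jongeneel and Jungers, 2025). Under arbitrary switching, closure under minimum and maximum reduces every automaton to a single state (Angeli et al., 2017).

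For cones, simulation clearly implies $\gamma_G\le\gamma_H$. However, a sum of cones need not be pointed, and an intersection need not be solid. The automaton matters even when the shapes of the cones are unrestricted. The next example is a rank-one version of a phenomenon known for $SL(2,\mathbb R)$ (Avila et al., 2010).

**Example 1.** Let
$$A_1=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0\\-1&1\end{bmatrix}.$$
Take the states $0,1,2,3$ modulo $4$. An even state has a loop labeled $1$ and advances on $2$. An odd state has a loop labeled $2$ and advances on $1$. This automaton reads all words. Narrow cones around $(1,0)$, $(0,-1)$, $(-1,0)$ and $(0,1)$ form a certificate of diameter zero.

The nonzero eigenvalues of $A_1$, $A_2$ and $A_1A_2$ are $1$, $1$ and $-1$. Hence there is no common contracting cone, even after changing the signs of the matrices. ⌟

### 3.3 Signings and weightings

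A *past* of a state is the label of a left-infinite path ending there. A *future* is the label of a right-infinite path starting there. A past of a transition $e$ is the label of a left-infinite path whose last transition is $e$. A future of $e$ is a future of its target. These sets of sequences are nonempty and compact.

Several states, or several transitions, are *compatible* if they have a common past and a common future. Equivalently, they are visited at the same time by bi-infinite paths with the same label. Repetitions are allowed.

**Lemma 2.** *Consider $j$ paths with the same label in an automaton with state set $Q$. At any time preceded by at least $|Q|^j$ transitions, their states have a common past. At any time followed by at least $|Q|^j$ transitions, they have a common future.*

*Proof.* During these transitions some $j$-tuple of states repeats. Iterate the corresponding $j$ cycles, which have the same label. □

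**Definition 2.** A *signing* assigns a sign $s(p,q)=\pm1$ to each compatible ordered pair of states, in such a way that:

- (S1) $s(p,q)=s(p',q')$ if the transitions $p\xrightarrow{\sigma}p'$ and $q\xrightarrow{\sigma}q'$ are compatible;
- (S2) $s(p,q)s(q,o)=s(p,o)$ if $p,q,o$ are compatible.

For compatible transitions $e,e'$, we write $s(e,e')$ for the common value in (S1). The constant signing $1$ is called trivial.

**Definition 3.** A *weighting* assigns a real number $h(e,f)$ to each path $ef$ of length two, and a real number $t(e,e')$ to each compatible ordered pair of transitions, in such a way that:

- (W1) $h(e,f)+t(f,f')=t(e,e')+h(e',f')$ if $ef$ and $e'f'$ are paths and both $(e,e')$ and $(f,f')$ are compatible;
- (W2) $t(e,e')+t(e',e'')=t(e,e'')$ if $e,e',e''$ are compatible.

A signing or weighting of $H$ *extends to $G$* if it is the restriction of one on the disjoint union $H\sqcup G$. An extension must also give values to the compatible pairs with one member in each automaton.

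These axioms have the form of the usual cocycle conditions for gluing a line bundle. They are written on fiber products of the automaton, a standard tool of symbolic dynamics (Lind and Marcus, 1995). As we show next, $s$ compares orientations of the dominant direction, $t$ compares units of length on it, and $h$ measures its growth.

## 4. The dominant directions of path-positive systems

### 4.1 From cones to directions

In this subsection, fix a certificate on $H$ of diameter at most $D$. The following lemma is a form of the dominated splitting theorem (compare Berger et al., 2018). We include a proof that allows singular matrices.

**Lemma 3.** *For each state $p$, past $x$ of $p$, and future $y$ of $p$, there are unit vectors $v(p,x)\in Z_p$ and $w(p,y)\in\operatorname{int}K_p^*$ with the following properties.*

1. *They are continuous in $x$ and $y$, respectively.*
2. *For $p\xrightarrow{\sigma}q$, we have $A_\sigma v(p,x)\sim v(q,x\sigma)$ and $w(q,y)A_\sigma\sim w(p,\sigma y)$.*
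3. *The lines $E(x)=\mathbb Rv(p,x)$ and $F(y)=\mathbb Rw(p,y)$ do not depend on $p$.*

*Proof.* Let two paths with label $u$ start at $p$ and $p'$, and let $z\in Z_p$, $z'\in Z_{p'}$. Suppose, say, that $|A_uz|\le|A_uz'|$. Applying (3) with $v=z$ shows that the sine of the angle between $A_uz$ and $A_uz'$ is at most $c\gamma^{|u|}$.

Take a left-infinite path to $p$ with label $x$. Map the cone of each of its states forward to the end of the path. The images are closed, nonzero and nested, so their intersection is nonzero. By the angle estimate, it is a ray of $K_p$. Let $v(p,x)$ be its unit vector.

The same estimate shows that the line spanned by this ray depends only on $x$, and continuously so. Since $v(p,x)$ is the only unit vector of that line in the closed cone $K_p$, the assertions on $v$ follow. For $w$, apply the argument to the transposed matrices and dual cones on the reversed automaton. □

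Let $p,q$ have a common past $x$ and a common future $y$. Both $w(p,y)v(p,x)$ and $w(q,y)v(q,x)$ are positive. Hence the same sign appears in the two equalities
$$v(p,x)=s(p,q)\,v(q,x),\qquad w(p,y)=s(p,q)\,w(q,y).\tag{4}$$
This sign therefore depends on neither $x$ nor $y$. Property (S1) follows from Lemma 3, and (S2) is immediate. We call $s$ the signing *induced* by the certificate.

A certificate also induces a weighting, but only approximately. A *normalization* is a choice, for each transition $e$, of a nonzero row $b_e\in F(y_e)$, where $y_e$ is some future of $e$. Its *readings* are the numbers
$$\tilde h(e,f)=\log\Big|\frac{b_fA_fv}{b_ev}\Big|,\qquad \tilde t(e,e')=\log\Big|\frac{b_{e'}v}{b_ev}\Big|,\qquad v\in E(x)\setminus\{0\}.$$
Here $x$ is any past of $e$ in the first formula, and any common past of the compatible transitions $e,e'$ in the second.

**Lemma 4.** *For every normalization, there is a weighting each of whose entries is within $C_0D$ of all the corresponding readings. The constant $C_0$ depends only on $H$.*

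*Proof.* Two readings of $h(e,f)$ differ by the logarithm of a cross-ratio across $e$, so by at most $D$, by (2). For $t(e,e')$, insert a nonzero row of $F(y)$, where $y$ is a common future. The difference of two readings splits into one cross-ratio across $e$ and one across $e'$. It is thus at most $2D$.

Choose one reading for each entry. Each equation (W1) or (W2) holds exactly for the readings obtained from one common past and its one-step continuation. The chosen readings therefore satisfy every equation up to an error of $8D$. The equations form a fixed finite homogeneous linear system. The distance of a vector to its solution space is at most a constant times the residual. □

### 4.2 From directions to cones

**Definition 4.** A *frame of rate $\gamma\in(0,1)$* for $A$ on $G$ consists of nonempty compact sets $V_g$ of unit columns and $W_g$ of unit rows, for $g\in Q_G$, such that:

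- (F1) $wv>0$ for $w\in W_g$ and $v\in V_g$;
- (F2) $A_\sigma V_g\subseteq\mathbb R_{>0}V_{g'}$ and $W_{g'}A_\sigma\subseteq\mathbb R_{>0}W_g$ for $g\xrightarrow{\sigma}g'$;
- (F3) for some constant $c$, the inequality in (3) holds for all paths $\pi$ from $g$, all $v\in V_g$ and all $z$.

For $m\ge1$, let $\Delta_m$ be the maximum of $\log[w,w';A_\pi v,A_\pi v']$ over all paths $\pi:g\to g'$ of length $m$, all $v,v'\in V_g$ and all $w,w'\in W_{g'}$.

The vectors of Lemma 3 form a frame. The next proposition is a quantitative converse, whose bound involves neither the dimension nor the constant in (F3). The cones in the proof are modeled on the cones of Hölder functions used for transfer operators (Liverani, 1995).

**Proposition 5.** *A frame of rate $\gamma$ satisfies $\exp\Delta_m\le1+c'\gamma^m$ for some constant $c'$. If $\gamma<r<1$, $\beta>0$, and*
$$\exp\Delta_m<1+\beta^2r^{m-1}\qquad(m\ge1),$$
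*then there is a certificate with $V_g\subseteq K_g$ whose diameter is at most*
$$D^*=2\log\frac{1+r}{1-r}+10\log(1+\beta).$$
*In particular, every frame yields a certificate.*

*Proof. Step 1: enlarging the sets of rows.* Let $W_g^\epsilon$ be the closed $\epsilon$-neighborhood of $W_g$. There are $\epsilon_0,\kappa>0$ such that $\ell v\ge\kappa$ for $\ell\in W_g^{\epsilon_0}$ and $v\in V_g$. Let $\epsilon\le\epsilon_0$.

For $v\in\mathbb R_{>0}V_g$ and $z\in\mathbb R^n$, define the function
$$(z/v)(\pi,\ell)=\frac{\ell A_\pi z}{\ell A_\pi v}.$$
Here $\pi:g\to g'$ is any path from $g$, possibly empty, and $\ell\in W_{g'}^\epsilon$. For $v\in V_g$, (F2) and (F3) give
$$|(z/v)(\pi,\ell)-(z/v)(\pi,\ell')|\le c_1\gamma^{|\pi|}|z|,\tag{5}$$
with $c_1$ independent of $\epsilon$.

For $v,v'\in V_g$ and $w\in W_{g'}$, (F2) also gives
$$|A_\pi v'|\ge wA_\pi v'\ge\kappa\,wA_\pi v\ge\kappa^2|A_\pi v|.$$
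Thus $v'/v\ge\kappa^3/(1+\epsilon_0)$ everywhere. Together with (5), this yields $[\ell,\ell';A_\pi v,A_\pi v']\le1+c'\gamma^{|\pi|}$, uniformly in $\epsilon$. The first assertion follows.

We can now fix $\epsilon>0$ such that
$$[\ell,\ell';A_\pi v,A_\pi v']\le1+\beta^2r^{|\pi|-1}\qquad(|\pi|\ge1,\ \ell,\ell'\in W_{g'}^\epsilon).\tag{6}$$
Indeed, (6) holds for long paths because $\gamma<r$. For the finitely many other paths, it holds for small $\epsilon$ by continuity.

*Step 2: the cones.* For a function $\phi$ of $(\pi,\ell)$, put
$$\|\phi\|=\sup_{\pi,\ell,\ell'}r^{-|\pi|}|\phi(\pi,\ell)-\phi(\pi,\ell')|.$$
Call $\phi(\emptyset,w)$, for $w\in W_g$, the *base values* of $\phi$, and let $\operatorname{low}\phi$ be their minimum.

By (5), $z\mapsto\|z/v\|$ is a finite seminorm. Its kernel is $\mathbb Rv$, since $W_g^\epsilon$ has interior. By (F2), $(z/v)(\pi,w)$ equals a base value whenever $w\in W_{g'}$. Consequently:

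- every value of $z/v$ is within $\|z/v\|$ of a base value;
- any two base values differ by at most $\|z/v\|$.

For a transition $g\xrightarrow{\sigma}g'$, the definitions give
$$\|A_\sigma z/A_\sigma v\|\le r\|z/v\|,\qquad \operatorname{low}(A_\sigma z/A_\sigma v)\ge\operatorname{low}(z/v),\tag{7}$$
where the left sides are taken at $g'$. Define
$$U_g(v)=\{z:\ \|z/v\|\le\beta\operatorname{low}(z/v)\},$$
and let $K_g$ be the closed convex hull of the sets $U_g(v)$, $v\in V_g$. Each $v$ is interior to $U_g(v)$, so $K_g$ is solid.

Let $w\in W_g$ and $z\in U_g(v)\setminus\{0\}$. For $\ell\in W_g^\epsilon$ we have $\ell z/\ell v\le(1+\beta)\,wz/wv$. Taking $\ell=w+\epsilon z^T/|z|$ gives
$$|z|\le c_2\,wz,\tag{8}$$
with a uniform constant $c_2$. This inequality passes to $K_g$. Hence $K_g$ is pointed and $W_g\subseteq K_g^*$.

*Step 3: the diameter.* Fix $g\xrightarrow{\sigma}g'$, and take nonzero $z\in U_g(v)$ and $z'\in U_g(v')$. Denote images under $A_\sigma$ by a bar. Fix $w_0\in W_{g'}$. Rescale $v'$, and then $z$ and $z'$, so that
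$$w_0\bar v=w_0\bar v',\qquad \operatorname{low}(\bar z/\bar v)=\operatorname{low}(\bar z'/\bar v')=1.$$
By (7), $\|\bar z/\bar v\|$ and $\|\bar z'/\bar v'\|$ are at most $r\beta$. In particular, $\bar z,\bar z'\in\operatorname{int}K_{g'}$.

Write $\bar z'/\bar v=\chi\psi$, where $\chi=\bar z'/\bar v'$ and $\psi=\bar v'/\bar v$. The base values of $\chi$ lie in $[1,1+r\beta]$, and $|\chi|\le1+2r\beta$.

By (6), the base values of $\psi$ are at most $1+\beta^2$. Also by (6), the oscillation of $\psi(\pi,\cdot)$ is at most $\beta^2r^{|\pi|}\min_\ell\psi(\pi,\ell)$, and this minimum is at most a base value. Therefore
$$\|\psi\|\le\beta^2(1+\beta^2),\qquad 0<\psi\le(1+\beta^2)^2.$$
It follows that the base values of $\chi\psi$ are at most $R_1=(1+\beta^2)(1+r\beta)$, and that
$$\|\chi\psi\|\le\sup|\chi|\,\|\psi\|+\sup\psi\,\|\chi\|\le\beta R_2,\qquad R_2=(1+\beta^2)(\beta+r+3r\beta^2).$$
For $\theta=(1-r)/(R_1+R_2)$ we obtain
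$$\|(\bar z-\theta\bar z')/\bar v\|\le\beta(r+\theta R_2)=\beta(1-\theta R_1)\le\beta\operatorname{low}\big((\bar z-\theta\bar z')/\bar v\big).$$
So $\bar z-\theta\bar z'\in K_{g'}$, and symmetrically $\bar z'-\theta\bar z\in K_{g'}$. Since
$$R_1+R_2=(1+\beta^2)\big((1+r)(1+\beta)+3r\beta^2\big)\le(1+r)(1+\beta)^5,$$
we have $\theta^{-2}\le\exp D^*$. Thus
$$(\ell\bar z)(\ell'\bar z')\le\exp(D^*)\,(\ell\bar z')(\ell'\bar z)\qquad(\ell,\ell'\in K_{g'}^*).\tag{9}$$
Both sides are bilinear in $(z,z')$, so (9) holds for all $z,z'\in K_g$.

Finally, let $z\in K_g$ be nonzero. By (8) and (F2), $w_0\bar z>0$. Taking $\ell=w_0$ and $z'\in V_g$ in (9) shows that $\ell'\bar z>0$ for all nonzero $\ell'\in K_{g'}^*$. Hence $\bar z$ is interior, and (9) is the required bound on the diameter. □

### 4.3 Systems with prescribed signs and weights

**Proposition 6.** *Let $s$ be a signing and $(h,t)$ a weighting of $H$. There is a system with certificates on $H$ of arbitrarily small diameter, each of which induces $s$ and has a normalization whose readings all equal $(h,t)$.*

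*Proof.* Put $k=|Q_H|^3$. A *window* is a path $\xi=e_{-k}\dots e_k$. By Lemma 2, the middle transitions of any three windows with the same label are compatible. For each label $u$ of a window, let $\bar e(u)$ be the middle transition of one such window.

The system acts on a space with one basis vector $\mathbf 1_u$ for each such label. Write $h(\pi)$ for the sum of $h$ over the consecutive pairs of a path $\pi$. Set $\omega(e,e')=s(e,e')\exp(-t(e,e'))$. For a window $\xi$ with label $u$, define
$$z(\xi)=\omega(\bar e(u),e_0)\exp\big(-h(e_0\dots e_k)\big)\mathbf 1_u.$$

Consider a path $e_{-k}\dots e_{k+1}$ with label $u\sigma$. Let $\xi,\xi^+$ be its two windows, with labels $u,u^+$. Define
$$A_\sigma\mathbf 1_u=\frac{\omega(\bar e(u^+),e_1)}{\omega(\bar e(u),e_0)}\exp\big(h(e_0,e_1)\big)\mathbf 1_{u^+}.\tag{10}$$
By (S2) and (W2), using another path with the same label multiplies the coefficient by
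$$\frac{\omega(e_1,e_1')}{\omega(e_0,e_0')}\exp\big(h(e_0',e_1')-h(e_0,e_1)\big).$$
This factor is $1$ by (S1) and (W1), so (10) is well defined. If $u\sigma\notin L(H)$, put $A_\sigma\mathbf 1_u=0$. From (10),
$$A_\sigma z(\xi)=\exp\big(h(e_k,e_{k+1})\big)z(\xi^+).\tag{11}$$

For a window $\eta$, the range of $A_\eta$ lies in $\mathbb Rz(\eta)$. So $A_\eta=\exp(h(\eta))\,z(\eta)b(\eta)$ for a unique row $b(\eta)$. Suppose that $\xi\eta$ is a path, where the window $\xi$ ends with $e$ and $\eta$ begins with $f$. Iterating (11) gives
$$b(\eta)z(\xi)=\exp h(e,f).\tag{12}$$

Let $V_p$ consist of the normalized $z(\xi)$ with $\xi$ ending at $p$. Let $W_p$ consist of the normalized $b(\eta)$ with $\eta$ starting at $p$. These sets form a frame of every rate in $(0,1)$:

- (F1) follows from (12).
- The first half of (F2) is (11). For the second, let $\tau$ be the first letter of $\xi$ and $\sigma$ the last letter of $\xi^+$. Then $A_{\xi^+}A_\tau=A_\sigma A_\xi$, so (11) gives $b(\xi^+)A_\tau\sim b(\xi)$.
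- (F3) holds because $A_\pi$ has rank one when $|\pi|>2k$.

The right side of (12) depends on $\xi$ only through its last transition. Hence $\Delta_m=0$ for all $m\ge1$. Proposition 5, with $r$ and $\beta$ small, gives certificates of arbitrarily small diameter with $V_p\subseteq K_p$.

Fix such a certificate. If a left-infinite path to $p$ has label $x$ and last window $\xi$, then (11) places $z(\xi)$ in all the nested cones of Lemma 3. So $z(\xi)\sim v(p,x)$. If a right-infinite path has label $y$ and first window $\eta$, then $F(y)$ lies in the row space of $A_\eta$. So $F(y)=\mathbb Rb(\eta)$.

Let $\xi,\xi'$ be simultaneous windows of two bi-infinite paths with the same label, and let $e,e'$ be their last transitions. Applying (S2) and (W2) at the middle, and then (S1) and (W1) along the second halves, gives
$$z(\xi')=\omega(e,e')z(\xi).\tag{13}$$
Thus the induced signing is $s$. By (12), a suitable multiple $b_e$ of some $b(\eta)$, with $\eta$ following $e$, satisfies $b_ez(\xi)=1$ for every window $\xi$ ending with $e$. By (11) and (13), the readings of this normalization are $h$ and $t$. □

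## 5. Deciding the comparison

### 5.1 The parity test

**Lemma 7.** *Let $L(G)\subseteq L(H)$. Suppose that a certificate on $H$ has diameter at most $D$, where $D>0$, and that its signing extends to $G$. Then there is a frame on $G$ of rate $\tanh(D/4)$. It consists of vectors $v(g,x)\in E(x)$ and $w(g,y)\in F(y)$, indexed by the pasts and futures of $g$.*

*Proof.* By compactness, the label of any bi-infinite path of $G$ also labels a bi-infinite path of $H$. So, given a past $x$ of $g$, some state $p$ of $H$ is compatible with $g$ and has past $x$. Using the extended signing, put
$$v(g,x)=s(g,p)\,v(p,x).$$

Let $p'$ be another choice. The three states $g,p,p'$ need not be compatible. Follow three paths with label $x$ backward from them for $|Q_{H\sqcup G}|^3$ steps. This leads to states $g_0,p_0,p_0'$ with a common past $x_0$, and these are compatible by Lemma 2. By (4) and (S2),
$$s(g_0,p_0)v(p_0,x_0)=s(g_0,p_0')v(p_0',x_0).$$
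At every intermediate step, the transition of $G$ is compatible with each of the two transitions of $H$. Applying the matrices and (S1) gives $s(g,p)v(p,x)=s(g,p')v(p',x)$. So $v(g,x)$ is well defined.

Reversing time defines $w(g,y)=s(g,p)w(p,y)$, where $p$ is compatible with $g$ and has future $y$. The resulting sets $V_g$ and $W_g$ are finite unions of continuous images of compact sets, so they are compact.

Finally, match any bi-infinite path of $G$ with a path of $H$ with the same label. By (S1), the vectors along the first path are those along the second, multiplied by one constant sign. Properties (F1)–(F3) now follow from Lemma 3 and (3). □

**Theorem 8.** *Let $L(G)\subseteq L(H)$. A system with a certificate on $H$ is strictly positive on $G$ if and only if the induced signing extends to $G$. Consequently, the following are equivalent:*

1. *every system, of any dimension, that is strictly positive on $H$ is strictly positive on $G$;*
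2. *every signing of $H$ extends to $G$.*

*Proof.* Certificates on $H$ and $G$ together form a certificate on $H\sqcup G$, whose signing is an extension. Conversely, an extension gives a frame by Lemma 7, and then a certificate by Proposition 5. The equivalence follows because every signing is induced by some certificate, by Proposition 6. □

**Remark 1.** The matrices of Proposition 6 may be singular, but the obstruction is robust. Let $p,q$ be compatible, with common past $x$. A sufficiently long final segment $\pi:o\to p$ of a path with label $x$ satisfies
$$A_\pi(K_o\setminus\{0\})\subseteq s(p,q)\operatorname{int}K_q.$$
This condition is open and determines the sign. So nearby systems have the same certificate and the same signing. Theorem 8 therefore remains true if only invertible rational matrices are allowed.

### 5.2 The ratio test

To control the ratio on $G$, we must bound the cross-ratios of the transferred frame. Weightings are needed for this only on short paths.

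**Lemma 9.** *In the setting of Lemma 7, suppose that every weighting of $H$ extends to $G$. Put $\gamma=\tanh(D/4)$ and $k=2|Q_H|^4+1$. Then the frame on $G$ satisfies*
$$\Delta_m\le C_1D\quad(m\ge1),\qquad \Delta_m\le4D\gamma^{m-k}\quad(m\ge k),$$
*where $C_1$ depends only on $G$ and $H$.*

*Proof. The first bound.* By (F2), $\Delta_m\le\Delta_1$, so it suffices to treat $m=1$. We write $\approx$ for equality up to $D$ times a constant depending only on the automata.

Choose a normalization $(b_e)$ on $H$. Take a weighting $(h,t)$ as in Lemma 4, and extend it to $G$. For each transition $e$ of $H$, choose a past $x_e$ of $e$ and a vector $a_e\in E(x_e)$ with $b_ea_e=1$. Let $x,y$ be a past and a future of $e$. By (2), for nonzero $v\in E(x)$ and $w\in F(y)$,
$$\log|wv|\approx\log|wa_e|+\log|b_ev|.\tag{14}$$
For a transition $f$ of $G$ compatible with $e$, put
$$\alpha(e,f,v)=\log|b_ev|+t(e,f),\qquad \alpha^*(e,f,w)=\log|wa_e|-t(e,f).$$
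Here $v$ comes from a common past of $e$ and $f$, and $w$ from a common future. We show that, up to $\approx$, these quantities do not depend on $e$.

Let $e,e'$ each be compatible with $f$, and let $v\in E(x)$, where $x$ is a past of all three. If the three are compatible, then Lemma 4 and (W2) give
$$\alpha(e,f,v)\approx\alpha(e',f,v).\tag{15}$$
Moreover, let $e_0e_1$ and $f_0f_1$ be paths with $(e_i,f_i)$ compatible, and let $v_0$ come from a common past of $e_0,f_0$. Lemma 4 and (W1) give
$$\alpha(e_1,f_1,A_{f_1}v_0)\approx\alpha(e_0,f_0,v_0)+h(f_0,f_1).\tag{16}$$
The last term depends only on the path of $G$.

In general, follow three paths with label $x$ backward from $e,e',f$. By Lemma 2, a compatible triple is reached within a number of steps bounded in terms of the automata. Apply (15) there, and return by (16) along both paths of $H$. The terms $h(f_0,f_1)$ cancel, so (15) holds for the original triple.

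For $\alpha^*$, combine (14) with Lemma 4 to obtain
$$\log|wa_e|\approx\log|wa_{e'}|+t(e,e'),\qquad \log|wA_{e_1}a_{e_0}|\approx\log|wa_{e_1}|+h(e_0,e_1).$$
In the first relation, $w$ comes from a common future of compatible transitions $e,e'$. In the second, it comes from a future of $e_1$. By (W2), the first gives $\alpha^*(e,f,w)\approx\alpha^*(e',f,w)$ for a compatible triple. By (W1), the second gives
$$\alpha^*(e_0,f_0,wA_{f_1})\approx\alpha^*(e_1,f_1,w)+h(f_0,f_1).$$
Following three paths forward along a common future proves the claim for $\alpha^*$.

Now let $x,y$ be any past and future of $f$. Some transition $e$ of $H$ has that past and that future. By (14),
$$\log|wv|\approx\alpha(e,f,v)+\alpha^*(e,f,w).$$
Thus $\log|wv|$ is, up to $\approx$, a function of $(x,v)$ plus a function of $(y,w)$. Such functions cancel in a cross-ratio, so $\Delta_1\le C_1D$.

*The second bound.* Take a path of $G$ of length $m\ge k$. Write its label as $u_-uu_+$, with $|u_\pm|=|Q_H|^4$. Let $x_1,x_2$ be pasts of its first state, and $y_1,y_2$ futures of its last state.

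For each $i,j\in\{1,2\}$, choose a path of $H$ with label $x_iu_-uu_+y_j$. By Lemma 2, the four states at the beginning of $u$ have a common past $x_0$. The four states at the end of $u$ have a common future $y_0$.

Choose nonzero $v_0\in E(x_0)$, $v_i\in E(x_iu_-)$, $w_0\in F(y_0)$ and $w_j\in F(u_+y_j)$. Put $\mu_{ij}=\log|w_jA_uv_i|$ for $0\le i,j\le2$. Applying (2) on each of the four paths gives
$$|\mu_{ij}-\mu_{i0}-\mu_{0j}+\mu_{00}|\le D\gamma^{m-k}\qquad(i,j\in\{1,2\}).$$
The alternating sum yields $|\mu_{11}-\mu_{12}-\mu_{21}+\mu_{22}|\le4D\gamma^{m-k}$, as required. □

**Theorem 10.** *Let $L(G)\subseteq L(H)$, and let $A$ range over the systems of all dimensions. The following are equivalent:*

1. *there is a constant $C\ge1$ such that, for every $A$,*
$$D_G(A)\le C\max\{D_H(A),\,D_H(A)^{1/C}\};$$
2. *$\gamma_H(A)=0$ implies $\gamma_G(A)=0$;*
3. *$\sup\{\gamma_G(A):\gamma_H(A)=0\}<1$;*
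4. *every signing and every weighting of $H$ extends to $G$.*

*Proof.* Clearly 1 implies 2, and 2 implies 3.

Assume 3. Signings extend, by Proposition 6 and Theorem 8. There is also $M>0$ such that every system with $\gamma_H=0$ has a certificate on $G$ of diameter at most $M$.

Let $(h,t)$ be a weighting of $H$, and let $\lambda>0$. Apply Proposition 6 to $\lambda(h,t)$ and the trivial signing. The resulting system has a certificate on $H\sqcup G$ of diameter at most $M$. Complete its normalization arbitrarily on $G$. Lemma 4, applied to $H\sqcup G$, gives a weighting whose restriction to $H$ is within $C_0M$ of $\lambda(h,t)$. These restrictions form a linear subspace of a finite-dimensional space. Dividing by $\lambda$ and letting $\lambda\to\infty$ shows that $(h,t)$ belongs to that subspace. This proves 4.

Assume 4. We may suppose that $D_H(A)<\infty$. Take $D>D_H(A)$, and use the frame and the notation of Lemma 9. Put $r=\gamma^{1/k}>\gamma$ and $C_2=\max\{C_1,4\}$. Since $D/\tanh(D/4)<D+4$, the two bounds of the lemma give
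$$\Delta_m\le C_2Dr^{m-k}=C_2(D/\gamma)r^m<\nu r^{m-1},\qquad \nu=C_2(D+4)r.$$
By convexity, $\exp\Delta_m<1+(\exp\nu-1)r^{m-1}$. Proposition 5 then yields
$$D_G(A)\le2\log\frac{1+r}{1-r}+10\log\big(1+\sqrt{\exp\nu-1}\big).$$

If $D\le1$, then $r\le(D/4)^{1/k}$, and the right side is $O(D^{1/(2k)})$. If $D\ge1$, then $1-r\ge(1-\gamma)/k\ge\exp(-D/2)/k$, and the right side is $O(D)$. The implied constants depend only on the automata. Letting $D$ decrease to $D_H(A)$ proves 1. □

**Example 2.** Let $H$ be a clock of period $m$, with transitions $i\xrightarrow{\sigma}i+1$ for all $i\in\mathbb Z/m\mathbb Z$ and all $\sigma$. All states are compatible. By (S2), a signing has the form $s(i,j)=\varepsilon_i\varepsilon_j$. By (S1), $\varepsilon_i\varepsilon_{i+1}$ is constant. So a nontrivial signing exists exactly when $m$ is even.

All transitions with a given label are compatible. By (W2), a weighting satisfies $t(e,e')=c(e')-c(e)$ for some function $c$. By (W1), $h(e,f)-c(f)+c(e)$ depends only on the two labels. Keeping this function of the labels, and putting $c=0$ on $G$, extends the weighting to any $G$.

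Thus a certificate on a clock of odd period yields a common contracting cone, with a bound on the ratio that is independent of the dimension. For $m\ge3$ this transfer does not come from a simulation, since the clock has no loops. ⌟

### 5.3 A polynomial-time algorithm

**Theorem 11.** *Given $G$ and $H$, one can decide in polynomial time whether every signing of $H$ extends to $G$, and whether every weighting does. Hence, for pairs known to satisfy $L(G)\subseteq L(H)$, the comparisons in Theorems 8 and 10 are decidable in polynomial time.*

*Proof.* The algorithm has three steps.

1. For $j=2,3$, form the product of $j$ copies of $H\sqcup G$, whose transitions are the $j$-tuples of transitions with equal labels. Repeatedly delete the states with no incoming or no outgoing transition. What remains is exactly what lies on bi-infinite paths, namely the compatible tuples.
2. Write (S1)–(S2) as linear equations over $\mathbb F_2$, and (W1)–(W2) as linear equations over $\mathbb Q$. Compute their solution spaces for $H$ and for $H\sqcup G$.
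3. Test whether the two restriction maps are onto.

The linear systems have polynomial size and bounded integer coefficients. Surjectivity over $\mathbb Q$ and over $\mathbb R$ are equivalent, so Gaussian elimination suffices. □

The inclusion of languages holds automatically when both automata describe the same switching constraint.

### 5.4 The role of memory

Under arbitrary switching, a strongly connected automaton has few signings.

**Proposition 12.** *Let $H$ be strongly connected, with $L(H)=\Sigma^*$, and let $S$ be its number of signings. Every bi-infinite word labels $S$ paths that occupy distinct states at every time. In particular, $S\le|Q_H|$.*

*Proof.* Let $\mathbf s(p,q)\in\{\pm1\}^S$ list the values of all the signings, and let $T$ be the group generated by these vectors. Distinct signings give distinct characters of $T$, so $S\le|T|$.

We use the windows of Proposition 6. Form an automaton $\hat H$ with states $(u,\theta)\in\Sigma^{2k+1}\times T$ and transitions
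$$(u,\theta)\xrightarrow{\sigma}\big(u^+,\ \theta\,\mathbf s(\bar e(u),e_0)\,\mathbf s(\bar e(u^+),e_1)\big).$$
These are well defined, as in (10). The map $\Phi(\xi)=(u,\mathbf s(\bar e(u),e_0))$ sends consecutive windows to transitions of $\hat H$. As in (13),
$$\Phi(\xi')=\mathbf s(p,q)\,\Phi(\xi)\tag{17}$$
for simultaneous windows, ending at $p$ and $q$, of bi-infinite paths with the same label.

Every state of $\hat H$ has $|\Sigma|$ incoming and $|\Sigma|$ outgoing transitions. Its connected components are therefore strongly connected. The image of $\Phi$ lies in one component, because $H$ is strongly connected. The group $T$ acts by automorphisms, and it preserves this component by (17). Since every word $u$ occurs in the image, the component is all of $\hat H$.

Let $\pi$ be a finite path of $\hat H$. There is a word $u'$ whose path from every state of $\hat H$ contains $\pi$. To build it, treat the initial states in turn, each time appending a word that steers the current path to $\pi$ and then through $\pi$. Now read in $H$ any word of length $2k+1$ followed by $u'$. The image of this path contains $\pi$. So every finite path of $\hat H$ lifts to $H$, and by compactness so does every bi-infinite path.

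A bi-infinite word labels $|T|$ paths of $\hat H$, which are distinct at every time. Their lifts are also distinct at every time, by (17) and $\mathbf s(p,p)=1$. □

**Corollary 13.** *Let $H$ be strongly connected, with $L(H)=\Sigma^*$. Suppose that, for some word, all paths with that label end at the same state, or all start at the same state. Then a system is strictly positive on $H$ if and only if it has a common contracting cone.*

*Proof.* By Proposition 12, the only signing is trivial. It extends to the one-state automaton, so Theorem 8 gives a common cone. The converse is immediate. □

This is in the spirit of results that derive an invariant cone from positive leading eigenvalues under irreducibility assumptions (Benoist, 2000; Protasov, 2025). Here no irreducibility or invertibility of the matrices is needed.

**Example 3.** The De Bruijn automaton $B_j$ stores the last $j$ letters, and $B_0$ has one state. By Corollary 13, all the $B_j$ certify the same systems. Their optimal ratios can nevertheless be very different.

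Suppose that $\Sigma$ contains the letters $1$ and $2$. Compatible transitions of $B_{j+1}$ are equal. Hence any function $h$ of the last $j+3$ letters, together with $t=0$, is a weighting. Let $h$ be the indicator of $1^{j+3}$.

If this weighting extended to $B_j$, then summing (W1) over a period would express the number of occurrences of $1^{j+3}$ in a cyclic word through its factors of length $j+2$. But the cyclic words
$$1^{j+3}\,2\,1^{j+1}\,2\qquad\text{and}\qquad 1^{j+2}\,2\,1^{j+2}\,2$$
have the same factors of length $j+2$, with multiplicities, and only the first contains $1^{j+3}$. By Theorem 10, there are systems with $\gamma_{B_{j+1}}=0$ and with $\gamma_{B_j}<1$ arbitrarily close to $1$. ⌟

Proposition 5 also identifies what unlimited memory achieves. This gives a candidate for the joint projective radius suggested by Forni et al. (2017). The result is a counterpart, for the Hilbert metric, of the adapted metrics of Gourmelon (2007).

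Let $H^{[j]}$ be the automaton whose states are the paths of length $j$ in $H$. A transition appends a transition of $H$, carries its label, and drops the oldest one. Let $\varsigma_1\ge\varsigma_2$ denote the two largest singular values.

**Proposition 14.** *Let $A$ be strictly positive on $H$, with $n\ge2$, and put*
$$\rho=\limsup_{m\to\infty}\ \max_{u\in L(H),\,|u|=m}\Big(\frac{\varsigma_2(A_u)}{\varsigma_1(A_u)}\Big)^{1/m}.$$
*Then $\gamma_G(A)\ge\rho$ whenever $L(G)=L(H)$, and $\gamma_{H^{[j]}}(A)\to\rho$ as $j\to\infty$.*

*Proof.* For any certificate, (3) places $A_\pi$ within $c\gamma^{|\pi|}\varsigma_1(A_\pi)$ of a matrix of rank one. This proves the lower bound, and shows that $\rho<1$.

Take the frame of Lemma 3 on $H$, and now let $\rho<\gamma<r<1$ be arbitrary. There is $\kappa>0$ such that $v\pm\kappa z\in K_p$ for all $v\in V_p$ and all unit vectors $z$. The images of these two vectors under $A_\pi$ lie in one cone of the certificate, and their sum is $2A_\pi v$. Hence $\varsigma_1(A_\pi)\le c|A_\pi v|$ for a constant $c$. Also,
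$$\operatorname{dist}(A_\pi z,\mathbb RA_\pi v)\le\frac{\varsigma_1(A_\pi)\,\varsigma_2(A_\pi)\,|z|}{|A_\pi v|}.$$
So the frame has rate $\gamma$.

Attach to each state $\xi:p\to q$ of $H^{[j]}$ the normalized set $A_\xi V_p$ and the set $W_q$. This is a frame of rate $\gamma$. Its cross-ratios across $m$ steps are cross-ratios of the original frame across $m+j$ steps, so they are at most $1+c'\gamma^{m+j}$. Proposition 5 therefore applies with $\beta\to0$ as $j\to\infty$. It gives
$$\limsup_{j\to\infty}\gamma_{H^{[j]}}(A)\le\tanh\Big(\tfrac12\log\frac{1+r}{1-r}\Big)=r.$$
Letting $r$ decrease to $\rho$ completes the proof. □

## 6. Conclusions and further directions

Once a system is strictly positive on one automaton, two things can be lost in passing to another automaton with the same language. The new automaton may be unable to track the orientation of the dominant direction, and then no certificate exists. It may also be unable to track the growth along that direction, and then the ratio can deteriorate arbitrarily. Signings and weightings detect these two failures. When neither occurs, the loss is bounded in terms of the automata alone.

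Two questions remain open. First, our necessity proofs use systems whose dimension can be exponential in the size of $H$. In a fixed dimension the criteria remain sufficient, but further transfers may be possible. Second, Theorem 10 allows a controlled loss. We do not know whether the lossless comparison, $\gamma_G(A)\le\gamma_H(A)$ for all $A$, forces $H$ to simulate $G$. It would also be useful to have analogous criteria for the cones of higher rank used in $p$-dominance.
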